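# A Short Proof of the Approximation Rate of Temporal Convolutional Architectures, with Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Li and Li (2021) bound the error of a linear dilated convolutional network in terms of a spectral complexity of the target and the total number of filters. Their upper bound is false in the stated generality, even for equal hidden widths, so it cannot be proved verbatim. We give a short, self-contained proof that covers every architecture for which it is true, with better constants. The same proof gives the bound for all architectures once the filter count is replaced by the squared ratio of the smallest hidden width to the input dimension. The argument rests on Parseval's identity and on the observation that a dilated layer concatenates kernels of the preceding layer.

## 1 Introduction

Convolutional neural networks (CNNs) with dilations, such as WaveNet (van den Oord et al., 2016), describe long memory with few parameters. Jiang, Li and Li (2021) asked which linear temporal relationships these networks approximate well. Their main result, Theorem 4, splits the error into two terms. One is the memory outside the receptive field. The other is governed by the singular values of the target after it has been reshaped into a tensor.

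Their proof converts the network into a sum of outer products, invokes an error bound for the higher order singular value decomposition (HOSVD), and compares numbers of parameters. We replace the conversion and the parameter count by one elementary fact: a network realises a kernel exactly when each layer has enough channels to span the consecutive blocks of that kernel. This shortens the argument, and it shows where the published statement needs correction.

The contributions of this paper are as follows.

1. We prove the approximation rate from first principles, for the original complexity measure and for all filter sizes, depths and input dimensions. No result on tensor decompositions is assumed.
2. We determine the architectures for which the published inequality holds, and our proof covers all of them. For the others we give counterexamples and the best valid replacement for the argument of the rate function.

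Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 compares them with the published bound. Proofs are in the appendix, and Appendix A contains the whole proof of the rate.

### 1.1 Notations and definitions

We write $\mathbb N=\{0,1,\dots\}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $\ell^2$ norm. A *kernel* is a square-summable sequence $\rho:\mathbb N\to\mathbb R^d$, with scalar components $\rho_1,\dots,\rho_d$. The filter size $l\ge2$ is fixed.

The function $g:\mathbb N\to[0,\infty)$ is always non-increasing with limit zero. For real $x$ we put $g(x)=g(\max\{0,\lceil x\rceil\})$. Rounding up gives the strongest reading of the upper bounds. The counterexamples in Section 5 also apply if one rounds down.

## 2 Related work

The setting, the complexity measure and the use of the arithmetic–geometric mean inequality come from Jiang, Li and Li (2021). The closest later work, and the simplest earlier argument known to us, is that of Jiang and Li (2023). They retain the conversion to outer products, measure complexity by the entries of the HOSVD core instead, and spend one channel on each retained entry. This gives a different theorem, to which we return in Remark 2. Applied to the original measure, one channel per entry would give $m/d$ where Theorem 2 below has $(m/d)^2$. Jiang et al. (2025) give another variant, based on the sorted values of the kernel.

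Our linear algebra has classical counterparts. Lemma 1 is the rank characterisation of tensor trains (Oseledets, 2011), expressed for dilated networks. For ranks of tensorised vectors and their description by consecutive blocks, see Grasedyck (2010) and Ali and Nouy (2020, Section 2.2). The latter also records the rank inequalities that we use. The Parseval step is the usual argument for HOSVD truncation (De Lathauwer et al., 2000), written out in full. Levine et al. (2017) interpret channel numbers as bond dimensions for convolutional arithmetic circuits. We claim none of these tools as new. Our contribution is the resulting proof, the correction of the statement and its converse.

## 3 Problem formulation

### 3.1 Targets

The concept space $\mathcal C$ consists of the causal, time-homogeneous families $H=\{H_t:t\in\mathbb Z\}$ of continuous linear functionals on $\ell^2(\mathbb Z,\mathbb R^d)$. Its norm is $\|H\|=\sup_t\|H_t\|$.

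By the Riesz representation theorem, $H_0$ is the inner product with an $\ell^2$ sequence of the same norm. Causality makes this sequence vanish at positive times, and time-homogeneity makes each $H_t$ a shift of $H_0$. Thus $H$ has a unique kernel $\rho$, with

$$
H_t(x)=\sum_{n\ge0}\rho(n)^\top x(t-n),\qquad \|H\|=\|\rho\|_2. \tag{1}
$$

### 3.2 The CNN hypothesis space

An *architecture* has a depth $K\ge2$ and positive integer widths $M_0=d,\ M_1,\dots,M_{K-1},\ M_K=1$. Starting from $h_{0,j}=x_j$, the network computes

$$
h_{k,i}(t)=\sum_{a=0}^{l-1}\sum_{j=1}^{M_{k-1}}w_{k-1,j,i}(a)\,h_{k-1,j}(t-al^{k-1}),\qquad 1\le i\le M_k, \tag{2}
$$

and outputs $h_{K,1}$. Varying the real weights gives the hypothesis space $\mathcal H_{\rm CNN}^{(l,K,\{M_k\})}$. Its kernels are supported in $[0,l^K-1]$. For a target $H$ with kernel $\rho$, put

$$
E(H)=\inf_{\hat H\in\mathcal H_{\rm CNN}^{(l,K,\{M_k\})}}\|H-\hat H\|,\qquad
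\tau=\Big(\sum_{t\ge l^K}|\rho(t)|^2\Big)^{1/2}.
$$

## 4 Approximation theory for dilated convolutions

### 4.1 Summary of the published result

Write $t=a_1+a_2l+\dots+a_Kl^{K-1}$ in base $l$. A scalar sequence $f$ on $[0,l^K-1]$ is then a function of $K$ digits, that is, an element of $(\mathbb R^l)^{\otimes K}$.

Let $A_k$ be the $l\times l^{K-1}$ matrix of its values, with rows indexed by $a_k$ and columns by the other digits. Pool the eigenvalues of $A_1A_1^\top,\dots,A_KA_K^\top$. Their square roots $\sigma_1^{(K)}\ge\dots\ge\sigma_{lK}^{(K)}$ are the *singular values* of $f$.

**Definition 1** (Jiang, Li and Li, 2021). The complexity $C^{(l,g)}(H)$ is the least $c\ge0$ such that

$$
\Big(\sum_{i=s+K}^{lK}|\sigma_i^{(K)}|^2\Big)^{1/2}\le c\,g(s) \tag{3}
$$

for all $s\in\mathbb N$, all $K\ge1$ and every component of $\rho$ restricted to $[0,l^K-1]$. The space $\mathcal C^{(l,g)}$ consists of the targets for which such a $c$ exists.

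For $d>1$, we have made explicit the componentwise reading used in the original proof. Theorem 4 of that paper asserts that, for every architecture and every $H\in\mathcal C^{(l,g)}$,

$$
\frac1{\sqrt d}\sup_{t\ge l^K}|\rho(t)|\ \le\ E(H)\ \le\ d\,g\big(KM^{1/K}-K\big)\,C^{(l,g)}(H)+\tau, \tag{4}
$$

where $M=\frac1d\big(\sum_{k=2}^KM_kM_{k-1}-lK\big)$. The formula presupposes $M\ge0$.

### 4.2 Approximation results

**Example 1.** Take $d=1$ and $l=K=2$. Each half of the output kernel, $(\rho(0),\rho(1))$ or $(\rho(2),\rho(3))$, is a freely chosen linear combination of the first-layer filters. The number of hidden channels needed is therefore the dimension of the span of the two halves.

The same reasoning works at every layer. Cut $\rho$ into the *blocks* $(\rho(bl^k),\dots,\rho(bl^k+l^k-1))$, $b\in\mathbb N$, and let $V_k(\rho)\subseteq(\mathbb R^d)^{l^k}$ be their span.

**Lemma 1.** *A kernel $\rho$ supported in $[0,l^K-1]$ is realised by (2) if and only if $\dim V_k(\rho)\le M_k$ for $1\le k<K$.*

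Discarding the singular values that appear in (3) produces kernels of the following kind.

**Definition 2.** Fix an architecture and let $s\in\mathbb N$. A kernel supported in $[0,l^K-1]$ is *$s$-simple* if each component lies in a product $U_1\otimes\dots\otimes U_K$ of subspaces of $\mathbb R^l$ with $\sum_k\dim U_k<s+K$. The subspaces may depend on the component. We call $s$ *admissible* if every $s$-simple kernel $\rho$ has $\dim V_k(\rho)\le M_k$ for $1\le k<K$.

Admissibility depends on neither $g$ nor the target, and $s=0$ is always admissible.

**Theorem 2** (Approximation rate). *Fix any architecture, and put $m=\min_{1\le k<K}M_k$.*

*(a) For every $H\in\mathcal C^{(l,g)}$ and every admissible $s$,*

$$
\tau\ \le\ E(H)\ \le\ \Big(d\,g(s)^2\,C^{(l,g)}(H)^2+\tau^2\Big)^{1/2}. \tag{5}
$$

*(b) The integer $s$ is admissible provided that*

$$
d\,\min\{r_1\cdots r_k,\ r_{k+1}\cdots r_K\}\le M_k \tag{6}
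$$

*for all $1\le k<K$ and all $r\in\{1,\dots,l\}^K$ with $\sum_jr_j<s+K$.*

*(c) Inequality (4) always holds with $M_*=(m/d)^2$ in place of $M$.*

The lower bound in (5) improves that in (4) for every architecture. In the upper bound, the factor $d$ improves to $\sqrt d$.

**Exact range of validity.** Nothing is lost by restricting to admissible $s$, because simple kernels are themselves targets of finite complexity.

**Lemma 3.** *If $s\ge1$, $g$ is strictly positive and the kernel $\rho$ of $H$ is $s$-simple, then $C^{(l,g)}(H)\le\sqrt s\,\|\rho\|_2/g(s-1)$.*

**Theorem 4** (Converse). *If $s$ is not admissible, then for every $c>0$ there are a strictly positive $g$ and a target $H\in\mathcal C^{(l,g)}$ such that*

$$
E(H)>c\,g(s)\,C^{(l,g)}(H)+\tau .
$$

*For $d=1$, the condition in Theorem 2(b) is also necessary for admissibility.*

Thus, for a given architecture, **the published inequality (4) holds for all $g$ and $H$ if and only if $\max\{0,\lceil KM^{1/K}-K\rceil\}$ is admissible.** Whenever it does hold, it follows from Theorem 2(a).

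Jiang and Li (2023) observed that the spectral term in (4) can deteriorate with depth, and they changed the complexity measure to avoid this. The original measure also admits a rate independent of depth.

**Corollary 5.** *If $m\ge d$, then $s_m=2\lfloor\log_2(m/d)\rfloor+2$ is admissible. If moreover $d=1$, all hidden widths equal $m$ and $K\ge s_m$, then $s_m$ is the largest admissible integer.*

**Remark 1.** A kernel supported in $[0,l^K-1]$ has at most $l^{K-k}$ non-zero blocks of length $l^k$. By Lemma 1, the widths $M_k=l^{K-k}$ therefore give $E(H)=\tau$. Letting $K\to\infty$ recovers universal approximation in $\mathcal C$.

**Remark 2.** A sum of $m$ elementary tensors has $\dim V_k\le m$ for every $k$. For $d=1$, Lemma 1 therefore lets a network of width $m$ retain the $m$ largest terms of the orthogonal expansion (8) below. Its squared error is $\tau^2$ plus the sum of the remaining squared coefficients, which is the forward estimate of Jiang and Li (2023). For general $d$, width $dm$ suffices. Width $m$ need not suffice: unit impulses $\rho_1=\delta_0$ and $\rho_2=\delta_l$ have one term each, yet $\dim V_1(\rho)=2$.

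## 5 Comparison of width and filter count

The original proof passes from the number of filters to an attainable tensor rank by counting parameters. Such a count does not show that the required truncation can be realised. The examples below show that it may not be.

Take $d=1$, $l=2$ and any strictly positive $g$. If $\rho$ has $q$ orthonormal blocks of length $2^k$, then

$$
E(H)^2\ge q-M_k. \tag{7}
$$

Indeed, by Lemma 1 the blocks of a network kernel lie in a space of dimension at most $M_k$. If $P$ is the orthogonal projection onto that space and $v_1,\dots,v_q$ are orthonormal, then $\sum_i|v_i-Pv_i|^2\ge q-\operatorname{tr}P$.

**Example with one narrow layer.** Let $\rho=(1,0,0,1,0,0,\dots)$, $K=3$, $M_1=1$ and $M_2=n$. This kernel is $3$-simple, so its complexity is finite, and $\tau=0$. Since $M=2n-6$, the right side of (4) tends to zero as $n\to\infty$. However, the blocks $(1,0)$ and $(0,1)$ give $E(H)\ge1$ by (7).

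**Example with equal widths.** Let $K\ge5$ and $M_1=\dots=M_{K-1}=2$. Then $\sum_{k=2}^KM_kM_{k-1}=4K-6$ and $M=2K-6$. Let $\rho$ equal $1$ at the four times $j(1+2^{K-2})$, $0\le j\le3$, and $0$ elsewhere.

Only the two lowest and two highest binary digits vary on the support, so $\rho$ is $5$-simple. Hence $\tau=0$ and $C^{(2,g)}(H)\le2\sqrt5/g(4)$ for every $K$. Since $KM^{1/K}-K\ge\ln M$, the right side of (4) tends to zero as $K\to\infty$. On the other hand, $\rho$ has four orthonormal blocks of length $2^k$ for each $2\le k\le K-2$. By (7), $E(H)\ge\sqrt2$.

Redistributing the filters among the $K$ layers does not rescue (4). By (7), an error below $1$ needs $M_2,\dots,M_{K-2}\ge4$, and this takes at least $16(K-4)>4K-6$ filters.

**What remains valid for equal widths.** Here $M_*\ge M/(dK)$, so (4) always holds with $M/(dK)$ in place of $M$. For $d=1$ and $K\ge s_m$, Corollary 5 shows that it holds unchanged exactly when $KM^{1/K}-K\le s_m$. For instance, with $l=m=2$ it is true at depth $20$ and false at depth $100$.

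## 6 Conclusion

The approximation rate of linear dilated CNNs follows from an orthogonal expansion and a count of the dimensions spanned by consecutive blocks. This argument proves the bound of Jiang, Li and Li for every architecture where it is valid, and corrects it for the others. Each layer imposes its own dimension constraint, which additional filters in other layers cannot relax.

## Appendix

## A Proof of the approximation rate

**Proof of Lemma 1.** Each channel in layer $k$ acts on the input through a kernel of length $l^k$. Let $S_k$ be the span of these $M_k$ kernels, so that $S_0=\mathbb R^d$. Equation (2) says that each kernel in layer $k$ is a concatenation of $l$ freely chosen elements of $S_{k-1}$.

It follows that all blocks of length $l^k$ of the output kernel lie in $S_k$, which proves necessity.

Conversely, every element of $V_k(\rho)$ is a concatenation of $l$ elements of $V_{k-1}(\rho)$. Starting from $V_0(\rho)\subseteq S_0$, we can therefore choose the kernels of layers $k=1,\dots,K-1$ in turn to span $V_k(\rho)$. In layer $K$ we choose $\rho$ itself. ∎

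**Proof of Theorem 2.** (a) By (1), a network with kernel $\hat\rho$ has squared error

$$
\sum_{t<l^K}|\rho(t)-\hat\rho(t)|^2+\tau^2 .
$$

This gives the lower bound.

Let $f$ be a component of $\rho$ restricted to $[0,l^K-1]$. For each $k$, choose an orthonormal eigenbasis $u_{k,1},\dots,u_{k,l}$ of $A_kA_k^\top$, with eigenvalues $\lambda_{k,i}$. Expansion in the product basis and Parseval's identity give

$$
f=\sum_{\alpha\in\{1,\dots,l\}^K}c_\alpha\,u_{1,\alpha_1}\otimes\dots\otimes u_{K,\alpha_K},
\qquad
\lambda_{k,i}=|A_k^\top u_{k,i}|^2=\sum_{\alpha:\,\alpha_k=i}c_\alpha^2. \tag{8}
$$

Keep the $\min\{s+K-1,\,lK\}$ pairs $(k,i)$ with the largest eigenvalues, and discard the others. Form $\hat f$ by deleting each term for which some pair $(k,\alpha_k)$ is discarded. By (8), every deleted $c_\alpha^2$ is counted in at least one discarded eigenvalue, so

$$
\|f-\hat f\|_2^2\le\sum_{(k,i)\text{ discarded}}\lambda_{k,i}
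=\sum_{i=s+K}^{lK}|\sigma_i^{(K)}|^2\le g(s)^2\,C^{(l,g)}(H)^2 .
$$

The $d$ sequences $\hat f$ form an $s$-simple kernel, with $U_k$ spanned by the kept vectors $u_{k,i}$. Since $s$ is admissible, Lemma 1 realises this kernel. Summing over the components gives (5).

(b) Let $f\in U_1\otimes\dots\otimes U_K$ be a non-zero component of an $s$-simple kernel $\rho$, and put $r_j=\dim U_j\ge1$. Arrange the blocks of $f$ of length $l^k$ as the columns of a matrix. Its columns lie in $U_1\otimes\dots\otimes U_k$ and its rows lie in $U_{k+1}\otimes\dots\otimes U_K$. By (6), its rank $\dim V_k(f)$ is at most $M_k/d$. Since $V_k(\rho)\subseteq\bigoplus_{j=1}^dV_k(\rho_j)$, we obtain $\dim V_k(\rho)\le M_k$.

(c) Take $s=\max\{0,\lceil KM_*^{1/K}-K\rceil\}$. If $s=0$, the condition in (b) is vacuous. Otherwise $\sum_jr_j\le s+K-1<KM_*^{1/K}$, and the arithmetic–geometric mean inequality gives

$$
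\min\{r_1\cdots r_k,\ r_{k+1}\cdots r_K\}^2\le r_1\cdots r_K<M_*=(m/d)^2 .
$$

Thus (6) holds, and (5) implies (4) with $M_*$ in place of $M$. ∎

## B Proofs of the complementary results

**Proof of Lemma 3.** Let a non-zero component lie in $U_1\otimes\dots\otimes U_K$, where every $\dim U_j\ge1$ and $\sum_j(\dim U_j-1)<s$. Consider its restriction to $[0,l^{K'}-1]$, for any $K'\ge1$.

If $K'\le K$, restriction sets the higher digits to zero, so the result lies in $U_1\otimes\dots\otimes U_{K'}$. If $K'>K$, the same holds with $U_j$ spanned by $(1,0,\dots,0)$ for $j>K$. In both cases $\operatorname{rank}A_j\le\dim U_j$, so fewer than $s+K'$ singular values are non-zero. Each is at most $\|\rho\|_2$.

Consequently $\sum_{i\ge n+K'}|\sigma_i^{(K')}|^2$ vanishes for $n\ge s$ and is at most $s\|\rho\|_2^2$ for $0\le n<s$. In the latter range $g(n)\ge g(s-1)$, which proves the claim. ∎

**Proof of Theorem 4.** Choose an $s$-simple kernel $\rho$ and an index $k$ with $\dim V_k(\rho)>M_k$, and let $H$ have kernel $\rho$. Then $s\ge1$ and $\tau=0$. Matrices of rank at most $M_k$ form a closed set, so Lemma 1 gives $E(H)>0$.

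For $0<\varepsilon<1$, set $g(n)=1$ for $n<s$ and $g(n)=\varepsilon2^{-n}$ for $n\ge s$. By Lemma 3,

$$
c\,g(s)\,C^{(l,g)}(H)\le c\,\varepsilon\sqrt s\,\|\rho\|_2 ,
$$

which is less than $E(H)$ for small $\varepsilon$.

Now let $d=1$, and suppose that (6) fails for some $r$ and $k$, with minimum $q>M_k$. Choose subspaces $U_j$ of dimensions $r_j$. Choose linearly independent $v_1,\dots,v_q\in U_1\otimes\dots\otimes U_k$ and linearly independent $v_1',\dots,v_q'\in U_{k+1}\otimes\dots\otimes U_K$. The kernel $\sum_iv_i\otimes v_i'$ is $s$-simple and has $\dim V_k=q$. Hence $s$ is not admissible. ∎

**Proof of Corollary 5.** Put $p=\lfloor\log_2(m/d)\rfloor$. If $\sum_j(r_j-1)<2p+2$, then the sum over $j\le k$ or the sum over $j>k$ is at most $p$. Since $r\le2^{r-1}$ for positive integers $r$, the corresponding product is at most $2^p\le m/d$. This proves (6) for $s=s_m$.

For the second assertion, take $r_1=\dots=r_{2p+2}=2$, all other $r_j=1$, and $k=p+1$. Then $\sum_jr_j=s_m+K$, and both products equal $2^{p+1}>m$. So (6) fails for every $s>s_m$, and Theorem 4 shows that no such $s$ is admissible. ∎
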